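# The Indistinguishability Query with Real Tuples and Non-Linear Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The indistinguishability query asks for every tuple whose utility is within a factor $1+\epsilon$ of the best. Its known guarantees need a linear utility and artificial tuples, and with real tuples it cannot be approximated in the worst case. We lift both restrictions on random and smoothed databases. The user's utility may be a sum of unknown monotone functions of the attributes, with no parametric form.**

**The main theorem determines how much numerical information a ranking holds. If the summands have $\beta$ bounded derivatives, the order of $n$ random tuples fixes the utility up to an error of $n^{-2\beta/(\beta+1)}e^{O(\sqrt{\log n})}$. This is sharp, including the form of the last factor. It follows that $\alpha^{-1/\beta-o(1)}$ comparisons of real tuples give an $\alpha$-approximation of the query, and artificial tuples cannot improve the exponent. No near-optimal tuple is ever omitted, and for $\beta\ge2$ the answer can be made exact with high probability. The bounds are polynomial in the number of attributes and tolerate user error.**

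***Index Terms*—multi-criteria decision-making, user interaction, additive utility**

## I. Introduction

A user who searches a large database often wants a shortlist that contains every good option. Lall [1] formalized this as the *indistinguishability query*, which returns all tuples within a factor $1+\epsilon$ of the user's optimum. The utility function is unknown and must be learned from the user's choices between displayed tuples.

Suppose that Ravi is looking for an apartment and cares about floor space and daylight. His first fifty square meters matter much more than the next fifty, so his utility is not linear, and he could not name a formula for it. He also wants to compare only apartments that exist. No result of [1] applies to him. The guarantees there assume a linear utility, and the non-linear case is left open. They also rely on artificial tuples, because on some databases real tuples force arbitrarily many false positives.

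The two restrictions have a common cause. The query concerns *ratios* of utilities, while a comparison reveals only *order*. An artificial tuple can be tuned until the user is indifferent, which turns order into a number. A real tuple cannot be tuned.

We show that a typical database already contains the indifferences that are needed. Among $n$ tuples, about $n^2t$ pairs have utilities within $t$ of each other, and each such near tie constrains the utility to accuracy $t$. A function with $\beta$ bounded derivatives has about $t^{-1/\beta}$ degrees of freedom at this accuracy. The two counts balance at $t=n^{-2\beta/(\beta+1)}$. For $\beta\ge 2$ this is far below the typical gap $1/n$ between consecutive utilities, which is why exact answers are possible.

This count ignores the fact that an error in one attribute can be hidden by smaller errors in others, which can be hidden in turn. We prove that such cascades cost exactly a factor $e^{\Theta(\sqrt{\log n})}$.

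| Summands of the utility | Questions for an $\alpha$-approximation | Expected false positives with unlimited real comparisons |
|---|---|---|
| monotone Lipschitz | $\alpha^{-1\pm o(1)}$ | $e^{\Theta(\sqrt{\log n})}$ |
| $\beta$ bounded derivatives | $\alpha^{-1/\beta\pm o(1)}$ | $n^{-\frac{\beta-1}{\beta+1}}e^{\Theta(\sqrt{\log n})}$ |
| linear, or of fixed degree | $O(\log^3(1/\alpha))$ | $O(\log^2 n/n)$ |

TABLE I: Results for fixed $d\ge4$ and large $n$. The upper bounds hold for all $d\ge2$.

**Contributions:**

- We determine the accuracy to which a ranking of random tuples fixes an additive utility (Theorems 1 and 3).
- We give a provable real-tuple algorithm for the query that covers non-linear utilities and has no false negatives (Theorem 4).
- We show that its number of questions has the optimal exponent, even among algorithms that use artificial tuples (Theorem 2).
- We extend the guarantees to adversarial user error (Theorem 5).

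**Organization:** Section II reviews earlier work. Section III sets up the model and proves the lower bounds. Section IV presents the algorithm and the main theorem. Section V treats user error, and Section VI concludes.

## II. Related Work

**Interactive queries.** Interactive regret minimization looks for one near-optimal tuple, with artificial [2] or real [3] tuples. Later work handles unreliable users [4] and many attributes [5]. These papers assume linear utilities. Parametric non-linear families were studied for non-interactive regret queries in [6].

**Additive utilities.** Sums of per-attribute value functions are the standard model of multi-criteria decision analysis [7]. Debreu [8] and Luce and Tukey [9] showed that a complete preference order on a sufficiently rich product set determines such a function up to scale and shift. Theorem 3 is a finite-sample form of this uniqueness theorem. Ordinal regression fits additive utilities to comparisons [10], and its robust version keeps all compatible utilities [11], as we do. Chambers, Echenique and Lambert [12] study the convergence of preferences estimated from finite data. Auriau et al. [13] identify piecewise linear additive models from designed indifference questions. Rates have also been studied for ordinal embedding [14]. We know of no earlier sharp rate for additive utilities.

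**Active learning.** Our algorithm asks a comparison only if its answer is not yet implied. This rule is due to Cohn, Atlas and Ladner [15]. Jamieson and Nowak [16] applied it to ranking in a finite-dimensional model. Comparisons within a given point set also suffice for linear classification and optimization under margin or precision assumptions [17], [18]. Those results do not recover utility ratios.

**Techniques.** Lemma 3 adapts the classical method of solving a functional equation by integrating it [19]. The proof of Theorem 3 uses unique-neighbor expansion, an idea familiar from expander codes [20].

## III. Definitions

The database $D\subseteq[0,1]^d$ has $n$ tuples, where $d\ge2$. Fix $0<\epsilon\le1$. For a utility $f$, let $p^*$ be a best tuple of $D$.

**Definition 1** ([1])**.** *The answer to the indistinguishability query is*
$$\mathcal I_f=\{p\in D:(1+\epsilon)f(p)\ge f(p^*)\}.$$
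*A set $S\supseteq\mathcal I_f$ is an $\alpha$-approximation if $f(p^*)-(1+\epsilon)f(p)\le\alpha$ for all $p\in S$. The tuples of $S\setminus \mathcal I_f$ are false positives.*

An *additive utility* has the form $f(x)=\sum_{i=1}^d f_i(x_i)$, where each $f_i$ is nondecreasing, $f_i(0)=0$, and $\sum_i f_i(1)=1$. For linear utilities, this scaling differs from that of [1] by a factor of at most $d$.

**Definition 2.** *Let $L\ge1$ and $0\le\rho\le1$. A set $\mathcal U$ of additive utilities with $L$-Lipschitz summands is an $(L,\rho)$-class if, for all $f,g\in\mathcal U$, all $i$ and all $0<\Delta\le1$,*
$$\|g_i-f_i\|_\infty\le\Delta\quad\Longrightarrow\quad g_i-f_i\text{ is }L\Delta^{1-\rho}\text{-Lipschitz}.$$
*A user $f\in\mathcal U$ is regular if at least two of its summands have slope at least $1/L$ everywhere.*

The constant $L$ can always be enlarged.

**Example:** Fix $L_0\ge1$ and an integer $\beta\ge1$. Let $\mathcal U_\beta$ consist of all additive utilities for which every $f_i$ and its $(\beta-1)$-th derivative are $L_0$-Lipschitz. The Landau–Kolmogorov inequality on $[0,1]$ (see [21]) states that
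$$\|e'\|_\infty\le c_\beta\big(\|e\|_\infty+\|e\|_\infty^{1-1/\beta}\|e^{(\beta)}\|_\infty^{1/\beta}\big).$$
Hence $\mathcal U_\beta$ has $\rho=1/\beta$ and $L=O_\beta(L_0)$. Polynomial summands of degree at most $r$, including linear ones, give $\rho=0$ by Markov's inequality $\|e'\|_\infty\le2r^2\|e\|_\infty$.

Neither additivity nor regularity can simply be dropped.

**Observation 1.** *The utilities $f$ and $f^2$ agree on every comparison but generally have different answers to the query. Thus no algorithm can succeed if pairwise interaction terms are allowed, or if the utility may be an unknown function of just one attribute.*

### A. User Interaction and Data

In each question the user sees two tuples and picks one of highest utility. Errors are added in Section V. An algorithm is *safe* for $\mathcal U$ if its output always contains $\mathcal I_f$, for every database and every $f\in\mathcal U$.

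The impossibility theorem of [1] shows that a bound on false positives needs some assumption on the data. We assume that the tuples are drawn independently from a distribution $\mu$ of the following kind, and that the user's utility is fixed before the draw.

**Definition 3.** *A distribution on $[0,1]^d$ is $\Lambda$-spread if it has a positive density that changes by a factor of at most $\Lambda$ when any one coordinate is changed.*

**Example:** The uniform distribution is $1$-spread. For a smoothed model in the spirit of [22], start from *any* distribution and replace each coordinate $b$, independently, by a value with density proportional to $1/(\sigma^2+(x-b)^2)$ on $[0,1]$. The result is $(1+\sigma^{-2})$-spread. Strongly correlated attributes are therefore allowed.

Given any of the other coordinates, any $j$ coordinates of a $\Lambda$-spread tuple have joint density between $\Lambda^{-j}$ and $\Lambda^j$. In particular, for a regular user and $x\sim\mu$,
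$$f(x)\text{ has density at most }\Lambda L.\tag{1}$$

### B. Impossibility Results

In this subsection the data are uniform, and constants may depend on $d$, $\beta$ and $\epsilon$. Let $f^\circ(x)=\frac1d\sum_i x_i$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. A *bump* on attribute $i$ with center $a$ and height $H$ is the function $H\chi((x_i-a)/w)$. Its *interval* is $[a-w,a+w]$. All heights will satisfy $|H|\le\eta$, where $\eta=c_0w^\beta$ and $w\le1$. We choose $c_0$ so small that the first and $\beta$-th derivatives of a bump are at most $1/(2d)$ in absolute value.

**Theorem 1.** *Let $d\ge4$. Every algorithm that is safe for $\mathcal U_\beta$ and shows only real tuples returns, for the user $f^\circ$, at least*
$$n^{-\frac{\beta-1}{\beta+1}}e^{\Omega(\sqrt{\log n})}$$
*false positives in expectation, however many questions it asks.*

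*Proof.* Let $N=e^{c\sqrt{\ln n}}$ for a small constant $c$, and choose $w$ so that $n^2w\eta=N$. Then $w=\Theta((N/n^2)^{1/(\beta+1)})$, and it suffices to prove a lower bound of $\Omega(n\eta)$.

Call a tuple $p$ *borderline* if $f^\circ(p^*)\ge\frac12$, the first coordinates of $p$ and $p^*$ exceed $w$, and
$$0<f^\circ(p^*)-(1+\epsilon)f^\circ(p)\le\epsilon\eta.$$
The best of the other $n-1$ tuples has utility tending to $1$ in probability. The density of $f^\circ(p)$ is bounded below near $1/(1+\epsilon)$, and the event $p_1\le w$ contributes at most $dw$ to this density. So each tuple is borderline with probability $\Omega(\eta)$.

Condition on a borderline $p$ and on $p^*$. We show that, with probability at least $\frac12$, some $g\in\mathcal U_\beta$ ranks $D$ exactly as $f^\circ$ does and has $p\in\mathcal I_g$. A safe algorithm must then output $p$, which proves the theorem.

The remaining tuples are independent and uniform on a set of volume at least $\frac12$. For such a tuple $x$, the vector $(x_1,x_2,x_3,f^\circ(x))$ has density at most $2d$, because $d\ge4$. By rejection sampling, with probability at least $0.99$ these vectors lie among $200dn$ independent uniform points of $[0,1]^4$. We work with this larger set. Each point has a *position* in $[0,1]^3$ and an independent *value*.

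Let $F_j$ be the set of points whose value is within $6\cdot2^{-j}\eta$ of another value, counting those of $p$ and $p^*$. Then $\mathbb E|F_j|=O(n^2\eta2^{-j})$. By Markov's inequality, with probability at least $0.99$ we have $|F_j|=O(n^2\eta2^{-j/2})$ for all $j\ge0$. Fix such values.

Start with a level-$0$ bump on attribute $1$, with center $0$ and height $-\eta$. Process the bumps in order of creation. To process a level-$j$ bump, find all unused points of $F_j$ whose relevant coordinate lies in its interval, and mark them used. For each of them create two level-$(j+1)$ bumps, centered at its other two position coordinates. Each new height is $-\frac12$ times the value of the parent bump at that point. Level-$j$ heights are thus at most $2^{-j}\eta$ in absolute value.

Given the history, the position coordinates of an unused point are independent and uniform outside the intervals already tested for it. While these intervals have total length at most $\frac12$, the densities are at most $2$. A level-$j$ bump then has at most $8w|F_j|=O(N2^{-j/2})$ children in expectation. So the expected number of bumps is at most
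$$G=\sum_{\ell\ge0}O(N)^\ell\,2^{-\ell(\ell-1)/4}=e^{O(\log^2N)}.$$
For small $c$ we have $G^2w\to0$.

Abort if there are more than $100G$ bumps. Also abort if a new interval meets an earlier one on the same attribute, or contains $0$, $1$, or the corresponding coordinate of $p$ or $p^*$. The length condition holds until an abort, so the probability of aborting is at most $0.01+O(G^2w)$.

Suppose there is no abort, and let $e$ be the sum of the bumps. It vanishes at $p$, at $p^*$ and at every used point. Consider an unused point that lies in some interval, and let $j$ be the least level of such an interval. The point is not in $F_j$, and $|e|\le3\cdot2^{-j}\eta$ there. So every value moves by less than half its distance to any other value, and $f^\circ+e$ ranks $D$ as $f^\circ$ does.

Finally put $g=(f^\circ+e+\eta)/(1+\eta)$, with the constant $\eta$ added to the first summand. The intervals are disjoint, so $g\in\mathcal U_\beta$. Since $p$ is borderline, $(1+\epsilon)g(p)\ge g(p^*)$. □

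**Theorem 2.** *Let $d\ge2$, let $\alpha$ be small, and let $n\ge C'\alpha^{-1-1/\beta}\log(1/\alpha)$ for a large constant $C'$. Suppose an algorithm returns an $\alpha$-approximation with probability at least $\frac34$ for every user in $\mathcal U_\beta$ whose slopes are all at least $1/(2d)$. Then it asks $\Omega(\alpha^{-1/\beta})$ questions in expectation for some such user, even if it may show artificial tuples.*

*Proof.* Choose $w$ so that $\eta=2\alpha$. Let $\tau=1/(1+\epsilon)$ and $r_0=(1-\tau)/4$. Place $r=\Theta(1/w)$ bumps on attribute $1$, with disjoint intervals inside $[\tau-r_0,\tau+r_0]$. For $z\in\{-1,1\}^r$, let $f_z$ be $f^\circ$ plus these bumps with heights $z_j\eta$.

The maximum $F$ of $f^\circ$ on $D$ tends to $1$ in probability, while tuples that meet a bump have $f^\circ\le1-3r_0/d$. So with probability $1-o(1)$ every $f_z$ has maximum $F$.

Given $x_1\in[\tau-r_0,\tau+r_0]$, the density of $f^\circ(x)$ is bounded below on $[\tau-r_0/2,\tau]$. Cut this range into equal windows of length between $\eta/8$ and $\eta/4$. A random tuple has its utility in a given window and its first coordinate in the middle half of a given bump with probability $\Omega(w\eta)$. By a union bound, with probability $1-o(1)$ the middle half of each bump $j$ contains a tuple $p^j$ with $\tau F-\eta/2\le f^\circ(p^j)\le\tau F$.

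An $\alpha$-approximation must contain $p^j$ if $z_j=1$ and must omit it if $z_j=-1$, so it determines $z$. For a fixed database and fixed coins, at most $2^{r-3}$ runs end within $r-3$ questions. For uniformly random $z$, the algorithm therefore asks more than $r-3$ questions with probability at least $\frac34-\frac18-o(1)$. □

### C. Problem Definition

**Problem:** Given $D$, $\epsilon$ and an $(L,\rho)$-class $\mathcal U$, safely approximate $\mathcal I_f$ by asking few comparisons between tuples of $D$.

| Notation | Meaning |
|---|---|
| $f$ | The user's utility, a regular member of $\mathcal U$ |
| $\rho$ | The roughness of the class ($1/\beta$ for $\mathcal U_\beta$) |
| $\mu$ | The $\Lambda$-spread distribution of the tuples |
| $A$ | $100\,dL\Lambda$ |
| $X\lesssim Y$ | $X\le A^cY$ for an absolute constant $c$ |

TABLE II: Notation for Sections IV and V

## IV. Algorithm with Real Tuples (No Error)

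Rank-Prune (Algorithm 1) ranks a random sample and keeps the set $\mathcal R$ of utilities that agree with the answers. It needs no knowledge of $\mu$.

---
**Algorithm 1** Rank-Prune$(D,\mathcal U,\epsilon,m)$

**Input:** A database $D$; a class $\mathcal U$; the parameter $\epsilon$; a sample size $m\le n$.
**Output:** A subset of $D$.

1. Let $p_1,\dots,p_m$ be the first $m$ tuples of $D$ in random order. Let $\mathcal R=\mathcal U$.
2. **for** $b=2,\dots,m$ and $a=1,\dots,b-1$ **do**
3. &emsp;**if** some $g,g'\in\mathcal R$ have $g(p_a)>g(p_b)$ and $g'(p_b)>g'(p_a)$ **then**
4. &emsp;&emsp;Display $p_a$ and $p_b$. Call the chosen tuple $x$ and the other $y$.
5. &emsp;&emsp;Let $\mathcal R=\{g\in\mathcal R:g(x)\ge g(y)\}$.
6. Return $\bigcup_{g\in\mathcal R}\mathcal I_g$.
---

The user's utility never leaves $\mathcal R$, so the algorithm is safe. To bound its output and its number of questions, we must show that $\mathcal R$ shrinks quickly.

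**Definition 4.** *A utility $g$ is $\delta$-compatible with $f$ on a sample if $f(x)-f(y)>\delta$ implies $g(x)-g(y)\ge-\delta$ for all tuples $x,y$ of the sample.*

Once $p_1,\dots,p_b$ have been handled, every $g\in\mathcal R$ is $0$-compatible with $f$ on them. The case $\delta>0$ is needed in Section V.

We first prove three lemmas about near ties. Number the attributes so that $f_1$ and $f_2$ have slope at least $1/L$. For $0<t\le1/A$, define
$$T=\{(x,y):t<f(x)-f(y)\le2t\},\qquad \nu(E)=\frac{(\mu\times\mu)(E\cap T)}{t}.$$
By (1), $\nu(T)\le\Lambda L$. Let $\gamma=1/(20L)$, so that $t\le\gamma$. For $i\ne2$ and independent $x,y\sim\mu$, let $\mathcal G_i$ be the event
$$\Big|\sum_{j\notin\{i,2\}}\big(f_j(x_j)-f_j(y_j)\big)\Big|\le\gamma.$$
Cut $[0,1]$ into $\lceil1/\gamma\rceil$ equal intervals. By the Cauchy–Schwarz inequality, two independent copies of a random variable in $[0,1]$ fall in the same interval with probability at least $1/\lceil1/\gamma\rceil$. Hence $\Pr[\mathcal G_i]\ge\gamma/2$.

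The first lemma says that near ties cover every attribute evenly.

**Lemma 1.** *Let $z,z'$ be two different coordinates among the $2d$ coordinates of $(x,y)$, and let $J,J'\subseteq[0,1]$ be intervals. Then*
$$\nu(z\in J)\ge\kappa|J|,\qquad \nu(z\in J,\ z'\in J')\le\Lambda^3L\,|J|\,|J'|,$$
*where $\kappa=\gamma^2/(4\Lambda^4L^2)$.*

*Proof.* For the upper bound, one of $x_1,x_2,y_1,y_2$ is neither $z$ nor $z'$. Given all coordinates except that one, $T$ has probability at most $\Lambda Lt$. Also $\Pr[z\in J,z'\in J']\le\Lambda^2|J||J'|$.

For the lower bound, let $z$ belong to attribute $i$. Attributes $1$ and $2$ play the same role, so assume $i\neq2$. Condition on coordinates outside $\{i,2\}$ that satisfy $\mathcal G_i$. The other four coordinates have density at least $\Lambda^{-4}$. Require that $z\in J$, that $|x_i-y_i|\le\gamma/L$, and that $y_2\in[\frac14,\frac34]$. These choices have volume at least $|J|\gamma/(2L)$.

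As $x_2$ runs over $[0,1]$, the difference $f_2(x_2)-f_2(y_2)$ covers $[-5\gamma,5\gamma]$, so $f(x)-f(y)$ covers $[-3\gamma,3\gamma]$. It therefore lies in $(t,2t]$ for a set of $x_2$ of length at least $t/L$. Multiplying these bounds gives the claim. □

The second lemma says that a sample hits every large set of near ties.

**Lemma 2.** *Let $E\subseteq T$ be measurable and let $M=\min(m^2t,m)/A$. The probability that no ordered pair from $m$ independent tuples lies in $E$ is at most $2e^{-M\nu(E)}$.*

*Proof.* The probability does not increase with the sample size, and a Poisson variable of mean $m/2$ is at most $m$ with probability at least $\frac12$. So it suffices to prove the bound $e^{-M\nu(E)}$ for a Poisson sample of mean $m/2$. Split this sample into $r=\lceil m\Lambda Lt/2\rceil$ independent Poisson samples of mean $\ell=m/(2r)$.

Let $S_j=\{x:jt\le f(x)<(j+1)t\}$. By (1), $\ell\mu(S_j)\le1$. Every pair of $T$ lies in some $S_{j+o}\times S_j$ with $o\in\{1,2\}$. Fix $o$ and a residue class of $j$ modulo $3$ so that the sets $E_j=E\cap(S_{j+o}\times S_j)$ have total $(\mu\times\mu)$-measure at least $t\nu(E)/6$.

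Consider the event that one of the $r$ samples has exactly one point in each of $S_{j+o}$ and $S_j$, and that these form a pair in $E_j$. Its probability is at least $e^{-2}\ell^2(\mu\times\mu)(E_j)$. These events are independent over the chosen $j$ and over the samples. So all of them fail with probability at most $\exp(-m^2t\,\nu(E)/(24e^2r))$. The claim follows from $r\le\max(1,m\Lambda Lt)$. □

The third lemma is where order becomes a number. A perturbation that respects near ties on average must be close to a rescaling of $f$.

**Lemma 3.** *Let $e(x)=\sum_ie_i(x_i)$, where each $e_i$ is $L$-Lipschitz and $|e_i|\le\Delta\le1$. Let $V=t+\int(e(y)-e(x))_+\,d\nu$. Then there are numbers $\lambda,c_1,\dots,c_d$ with $|\lambda|\lesssim\Delta$ and*
$$\int_0^1|e_i-\lambda f_i-c_i|\lesssim V\qquad\text{for every }i.$$

*Proof.* Let $R=f_2(1)$, so that $20\gamma\le R\le1$. The function $\varphi=e_2\circ f_2^{-1}$ is $L^2$-Lipschitz on $[0,R]$. For independent $x,y\sim\mu$, put
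$$a=\sum_{j\ne2}\big(f_j(x_j)-f_j(y_j)\big),\qquad b=\sum_{j\ne2}\big(e_j(x_j)-e_j(y_j)\big).$$
Define
$$W(a,b)=\int|\varphi(q+a)-\varphi(q)-b|\,dq,$$
where the integral is over those $q$ for which both arguments lie in $[0,R]$. Define $W_+$ in the same way, with the positive part in place of the absolute value.

*Step 1: from near ties to exact ties.* Given the attributes other than $2$, the pair $(q,q')=(f_2(x_2),f_2(y_2))$ has density at least $(\Lambda L)^{-2}$ on $[0,R]^2$. The pair $(x,y)$ lies in $T$ exactly when $q'=q+a-z$ with $t<z\le2t$. Therefore
$$\mathbb E\ \frac1t\int_t^{2t}\!\!\int\big(\varphi(q+a-z)-\varphi(q)-b\big)_+\,dq\,dz\le(\Lambda L)^2V.$$
Deleting $z$ changes the integrand by at most $2L^2t$. It also adds a range of $q$ of length at most $2t$, on which the integrand is at most $2d$. So $\mathbb E\,W_+(a,b)\lesssim V$.

Exchanging $x$ and $y$ shows that $(a,b)$ and $(-a,-b)$ have the same law. Since $W(a,b)=W_+(a,b)+W_+(-a,-b)$, we get
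$$\mathbb E\,W(a,b)\lesssim V.\tag{2}$$

*Step 2: attribute $2$.* On $\mathcal G_1$ and for $y_1\in[\frac14,\frac34]$, the variable $a$ is an $L$-Lipschitz function of $x_1$ that covers $[0,4\gamma]$. So $a$ has density $\gtrsim1$ on $[0,4\gamma]$.

Let $\bar b(a)$ be the mean of $\varphi(q+a)-\varphi(q)$ over $q$. Then $|\bar b(a)|\le2\Delta$, and $W(a,\bar b(a))\le2W(a,b)$ for every $b$. By (2),
$$\int_0^{4\gamma}W(a,\bar b(a))\,da\lesssim V.\tag{3}$$
Choose $w\in[2\gamma,4\gamma]$ with $W(w,\bar b(w))\lesssim V$, and set $\lambda=\bar b(w)/w$. Then $|\lambda|\lesssim\Delta$.

On $[0,R-w]$, define the moving average $\Phi(q)=\frac1w\int_0^w\varphi(q+a)\,da$. By (3), the function $\Phi-\varphi$ is within $L^1$-distance $\lesssim V$ of a constant. Moreover
$$\int_0^{R-w}|\Phi'(q)-\lambda|\,dq=\frac{W(w,\bar b(w))}{w}\lesssim V.$$
Hence $\varphi(q)-\lambda q$ is within $L^1$-distance $\lesssim V$ of a constant $c_2$ on $[0,R-w]$. The bound on $W(w,\bar b(w))$ compares $[R-w,R]$ with $[R-2w,R-w]$, which gives
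$$\int_0^R|\varphi(q)-\lambda q-c_2|\,dq\lesssim V.\tag{4}$$
Since $f_2$ has slope at least $1/L$, the lemma follows for $i=2$.

*Step 3: the other attributes.* If $|a|\le2\gamma$, the range of $q$ in $W$ has length at least $18\gamma$. Then (4) gives $|b-\lambda a|\lesssim W(a,b)+V$, and so by (2),
$$\mathbb E\big[\,|b-\lambda a|\cdot\mathbf 1_{|a|\le2\gamma}\big]\lesssim V.$$
Fix $i\ne2$ and let $\psi=e_i-\lambda f_i$. As $\Pr[\mathcal G_i]\ge\gamma/2$, we can fix the coordinates outside $\{i,2\}$ so that $\mathcal G_i$ holds and the conditional expectation is still $\lesssim V$. Then $b-\lambda a=\psi(x_i)-\psi(y_i)+b_0$ for a constant $b_0$, and $|x_i-y_i|\le\gamma/L$ implies $|a|\le2\gamma$. Thus
$$\iint_{|u-v|\le\gamma/L}|\psi(u)-\psi(v)+b_0|\,du\,dv\lesssim V.$$
Exchanging $u$ and $v$ and applying the triangle inequality removes $b_0$.

Cut $[0,1]$ into $\lceil2L/\gamma\rceil$ equal intervals. On each of them $\psi$ is within $L^1$-distance $\lesssim V$ of its mean, and the means of adjacent intervals differ by $\lesssim V$. There are $\lesssim1$ intervals, so $\psi$ is within $L^1$-distance $\lesssim V$ of a single constant $c_i$. □

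We can now prove the main theorem. The integer $k$ is the number of cascade levels that the proof follows.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $f$ be a regular user in an $(L,\rho)$-class $\mathcal U$. Let $k\ge1$ be an integer, $0<\eta\le\frac12$ and $0\le\delta\le A^{-Ck}\eta$. Draw at least*
$$m_k(\eta)=A^{Ck}\,\eta^{-\frac{1+\rho}2-\frac\rho k}\ln(1/\eta)$$
*independent tuples from a $\Lambda$-spread distribution. With probability at least $1-\eta$, every $g\in\mathcal U$ that is $\delta$-compatible with $f$ on them satisfies $\|g-f\|_\infty\le\eta$.*

*Proof.* Write $e=g-f$. Say that $g$ has *scale* $\Delta\in\{1,\frac12,\frac14,\dots\}$ if $\Delta/2<\max_i\|e_i\|_\infty\le\Delta$. If $\|e\|_\infty>\eta$, the scale exceeds $\eta/d$, and there are at most $d/\eta$ such scales. So we fix one and show that, except with probability $\xi=\eta^2/d$, no compatible $g$ has this scale.

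Let $\theta=A^{-k-c_*-1}$, where the absolute constant $c_*$ is chosen below. The constants hidden in $\lesssim$ do not depend on $\theta$. Put
$$t=\theta\Delta,\qquad K=\lceil L\Delta^{-\rho}/\theta\rceil,\qquad N=(dK)^{1/k}.$$
For large $C$ we have $\delta\le t$. A compatible $g$ therefore satisfies
$$e(y)-e(x)\le3t\quad\text{for every sample pair }(x,y)\in T.\tag{5}$$
Cut the range of each attribute into $K$ equal *cells*, giving $dK$ cells in all. By Definition 2, if $g$ has scale $\Delta$ then each $e_i$ varies by at most $t$ on a cell.

*Step 1: two properties of the sample.* Consider the additive step functions $\bar e$ whose value on each cell is a multiple of $t$ in $[-\Delta,\Delta]$. There are at most $(3/\theta)^{dK}$ of them. Let
$$E(\bar e)=\{(x,y)\in T:\bar e(y)-\bar e(x)>(4d+3)t\}.$$

**(P1)** Every $E(\bar e)$ with $\nu(E(\bar e))>\theta$ contains a sample pair.

By Lemma 2, (P1) fails with probability at most $2(3/\theta)^{dK}e^{-M\theta}$.

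Call a set $\mathcal B$ of cells *small* if $|\mathcal B|\le\kappa K/(4\Lambda^3L)$. For a cell $c\in\mathcal B$ of attribute $i$, let $E(c,+,\mathcal B)$ consist of the pairs in $T$ for which $y_i\in c$ and none of the other $2d-1$ coordinates lies in a cell of $\mathcal B$. Define $E(c,-,\mathcal B)$ in the same way with $x_i\in c$. For fixed $\mathcal B$ these sets are disjoint. If $\mathcal B$ is small, Lemma 1 shows that each has $\nu$-measure at least
$$\frac\kappa K-\frac{2\Lambda^3L|\mathcal B|}{K^2}\ge\frac{\kappa}{2K}.$$

**(P2)** For every small nonempty $\mathcal B$, every $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|\ge|\mathcal B|/N$, and all signs $s_c$, some $E(c,s_c,\mathcal B)$ with $c\in\mathcal B'$ contains a sample pair.

There are at most $(3dK)^b$ choices with $|\mathcal B|=b$. By Lemma 2, (P2) fails with probability at most $2\sum_{b\ge1}(3dK)^be^{-M\kappa b/(2KN)}$.

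Both failure probabilities are below $\xi/2$ once $M\ge A^{O(1)}(KN/\theta)\ln(K/(\theta\xi))$. The right side is at most $A^{O(k)}\Delta^{-\rho-\rho/k}\ln(1/\eta)$. Recall that $M=\min(m^2\theta\Delta,m)/A$, that $\Delta>\eta/d$ and that $\rho\le\frac{1+\rho}2$. So the condition holds for $m\ge m_k(\eta)$ when $C$ is large.

From now on assume (P1) and (P2), and suppose that $g$ is compatible and has scale $\Delta$.

*Step 2: the error is small on average.* Some step function $\bar e$ is within $2t$ of $e$ in every summand. By (5), $E(\bar e)$ contains no sample pair, so its measure is at most $\theta$. On the rest of $T$ we have $e(y)-e(x)\le(8d+3)t$. Hence
$$\int(e(y)-e(x))_+\,d\nu\le(8d+3)t\Lambda L+2d\Delta\theta\lesssim t.$$
Lemma 3 gives functions $h_i=e_i-\lambda f_i-c_i$ with $\sum_i\|h_i\|_1\lesssim t$ and $|\lambda|\lesssim\Delta$. Let $h(x)=\sum_ih_i(x_i)$. For a large enough absolute constant $c_*$, the number $t_0=A^{c_*}t$ has three properties.

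- Each $h_i$ varies by at most $t_0/2$ on a cell, since it varies by at most $t+|\lambda|L/K\lesssim t$.
- Every sample pair in $T$ has $h(y)-h(x)\le3t+2|\lambda|t\le t_0$, by (5).
- The cells on which $|h_i|$ somewhere exceeds $t_0$ form a small set, since each contributes at least $t_0/(2K)$ to $\sum_i\|h_i\|_1$.

*Step 3: the error is small everywhere.* Let $t_j=(4d)^jt_0$, and let $\mathcal B_j$ be the set of cells on which $|h_i|$ somewhere exceeds $t_j$. These sets are nested and small. We claim that $|\mathcal B_{j+1}|<|\mathcal B_j|/N$ whenever $\mathcal B_j$ is nonempty.

Suppose not. On each cell of $\mathcal B_{j+1}$ the function $h_i$ has a constant sign. Apply (P2) to $\mathcal B_{j+1}\subseteq\mathcal B_j$ with these signs. It yields a sample pair in $T$ with
$$h(y)-h(x)\ge t_{j+1}-\frac{t_0}2-(2d-1)t_j>t_0,$$
which contradicts Step 2. This proves the claim. Since $N^k=dK$, the set $\mathcal B_k$ is empty. Thus $\|h_i\|_\infty\le t_k$ for all $i$.

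*Step 4: normalization.* From $h_i(0)=-c_i$ we get $|c_i|\le t_k$. From $\sum_ie_i(1)=0$ and $\sum_if_i(1)=1$ we then get $|\lambda|\le2dt_k$. Therefore
$$\|e_i\|_\infty\le(2d+2)t_k\le\tfrac12A^{k+c_*+1}\theta\Delta=\Delta/2$$
for every $i$. This contradicts the scale of $g$. □

**Theorem 4.** *Algorithm 1 is safe. Suppose that the user is regular, the data are $\Lambda$-spread, $0<\eta\le\frac12$, and $m=\lceil m_k(\eta)\rceil\le n$. Then:*

1. *the output is a $3\eta$-approximation with probability at least $1-\eta$;*
2. *the expected number of false positives is at most $An\eta$;*
3. *the expected number of questions is at most $A^{O(k)}\eta^{-\rho-2\rho/k}\ln^3(1/\eta)$.*

*Proof.* Safety was noted above. By Theorem 3, with probability at least $1-\eta$ every $g$ in the final $\mathcal R$ is within $\eta$ of $f$. If $p\in\mathcal I_g$, then $(1+\epsilon)g(p)\ge g(p^*)$, and so $f(p^*)-(1+\epsilon)f(p)\le(2+\epsilon)\eta$. This proves the first claim.

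In that event, a false positive has its utility in a window of length at most $3\eta$ that is determined by the other tuples. By (1), the expected number of false positives is at most $n(3\Lambda L\eta+\eta)\le An\eta$.

For the third claim, let $\eta_j=2^j\eta$ for $0\le j\le J$, where $\frac14<\eta_J\le\frac12$. Consider a tuple $p_b$ with $m_k(\eta_{j+1})\le b-1<m_k(\eta_j)$. Except with probability $\eta_{j+1}$, the earlier tuples force all of $\mathcal R$ to lie within $\eta_{j+1}$ of $f$. Line 3 can then succeed only if $|f(p_a)-f(p_b)|\le2\eta_{j+1}$. Since $p_b$ is independent of the earlier tuples, (1) shows that it causes $\lesssim b\eta_j$ questions in expectation.

The tuples with $b-1<m_k(\eta_J)$ cause $O(m_k(\eta_J)^2)$ questions in all. So the expected total is $\lesssim\sum_{j\le J}m_k(\eta_j)^2\eta_j$, which gives the stated bound. □

Now take $k=\max\{1,\lceil\sqrt{\rho\ln(1/\eta)/\ln A}\,\rceil\}$. The sample size is then at most $\Psi\,\eta^{-(1+\rho)/2}$ and the expected number of questions is at most $\Psi\,\eta^{-\rho}$, where
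$$\Psi=\big(A\ln(1/\eta)\big)^{O(1)}\exp\Big(O\big(\sqrt{\rho\ln A\,\ln(1/\eta)}\big)\Big).$$
For any fixed $k$, both are polynomial in $d$, $L$ and $\Lambda$.

**Corollary 1.** *Fix $d$, $L$ and $\Lambda$, and let the user be a regular member of $\mathcal U_\beta$.*

1. *Once $n\ge\alpha^{-(\beta+1)/(2\beta)-o(1)}$, an expected $\alpha^{-1/\beta-o(1)}$ real comparisons give an $\alpha$-approximation with probability at least $1-\alpha$.*
2. *With $m=n$, the utility is determined to within $n^{-2\beta/(\beta+1)}e^{O(\sqrt{\log n})}$ with probability $1-o(1)$. The expected number of false positives is at most $n^{-(\beta-1)/(\beta+1)}e^{O(\sqrt{\log n})}$.*
3. *If $\beta\ge2$, an expected $n^{1/\beta+o(1)}$ real comparisons return exactly $\mathcal I_f$ with probability $1-o(1)$.*

*Proof.* Apply Theorems 3 and 4 with the above $k$. Take $\eta=\alpha/3$ for the first claim and $\eta=1/(n\ln n)$ for the third. For the second, take $\eta=n^{-2\beta/(\beta+1)}e^{C''\sqrt{\ln n}}$ with $C''$ large, and note that further tuples only shrink $\mathcal R$. □

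Theorem 2 shows that the question exponent in the first claim is optimal. Theorem 1 shows that the false-positive bound in the second is optimal up to the constant in $O(\sqrt{\log n})$. Its construction also produces a compatible utility at distance $n^{-2\beta/(\beta+1)}e^{\Omega(\sqrt{\log n})}$, so the accuracy is optimal in the same sense. The last row of Table I is Theorem 4 with $\rho=0$ and $k=1$.

**Observation 2.** *If artificial tuples are allowed, Line 1 can draw its tuples uniformly from $[0,1]^d$. Claims 1 and 3 of Theorem 4 then hold for every database, with $\Lambda=1$.*

### A. Running Time

For $\mathcal U_1$, represent each $g_i$ by its values at $0$, at $1$ and at the attribute values that occur in $D$. Monotonicity, the Lipschitz bound, the normalization and the answers are linear constraints on these $O(dn)$ numbers. Every solution extends to a member of $\mathcal U_1$ by linear interpolation. So Line 3 takes two linear programs, and Line 6 takes one for each tuple. The algorithm thus runs in polynomial time for $\mathcal U_1$, and likewise for linear utilities. For other classes we bound only the number of questions.

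## V. User Error

We use the error model of [1]. The user may pick $x$ over $y$ whenever $(1+\delta)f(x)\ge f(y)$, and these choices may be adversarial.

Two lines of Algorithm 1 change. Line 3 now asks whether some $g,g'\in\mathcal R$ have $g(p_a)>(1+\delta)g(p_b)$ and $g'(p_b)>(1+\delta)g'(p_a)$. Line 5 keeps the utilities with $(1+\delta)g(x)\ge g(y)$.

**Theorem 5.** *The modified algorithm is safe, and all three claims of Theorem 4 hold for it whenever $\delta\le A^{-Ck}\eta$.*

*Proof.* The user's utility satisfies every added constraint, so the algorithm is safe.

Let $x,y$ be a handled pair with $f(x)-f(y)>\delta$. Since $f(y)\le1$, we have $f(x)>(1+\delta)f(y)$. If the pair was displayed, the user picked $x$. If it was skipped, then no $g\in\mathcal R$ had $g(y)>(1+\delta)g(x)$. In both cases every remaining $g$ has $g(x)-g(y)\ge-\delta g(x)\ge-\delta$. So all of $\mathcal R$ is $\delta$-compatible with $f$, and Theorem 3 applies whatever errors were made.

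A displayed pair is still strictly ordered in both ways by members of $\mathcal R$. The proof of Theorem 4 therefore goes through unchanged. □

Take $k=1$ and $\eta=A^C\delta\le\frac12$. If $n\ge m_1(\eta)$, we obtain an $O(A^C\delta)$-approximation with a number of questions polynomial in $A$ and $1/\delta$.

The error in the recovered utility cannot be sublinear in $\delta$. For $\delta\le1$, the utility $g=f^\circ+\frac{\delta}{3d}(x_1-x_2)$ satisfies $|g-f^\circ|\le\frac\delta3f^\circ$. The user $f^\circ$ may therefore answer every question exactly as an error-free user $g$ would.

## VI. Conclusion

On random and smoothed databases, comparisons between real tuples reveal the numerical values of an additive utility, and we have determined how accurately they do so. As a result, the indistinguishability query can be answered for non-linear utilities, without artificial tuples and with the optimal exponent in the number of questions.

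Several questions remain. (1) What is the true dependence on $d$? We did not optimize our polynomial. (2) How many questions does an exact answer need? For $\beta\ge2$, Theorem 2 and Corollary 1 place it between $n^{1/(\beta+1)-o(1)}$ and $n^{1/\beta+o(1)}$. (3) Which rates hold for all users of one database simultaneously?
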